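# The Fastest Consensus with Limited Information Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the agents of a network average their vector states by a symmetric, time-invariant linear iteration, and that each link carries a linear function of the state whose size is at most a fraction $p$ of the state dimension. Can these functions be chosen, in some dimension, so that consensus is as fast as it can be with full information? It is shown that this question is undecidable for every rational $p\in(0,1)$, even on graphs of bounded degree. Moreover, no algorithm approximates the best convergence factor over all dimensions to within an additive constant depending only on $p$. For $p=1$ the same problem is a semidefinite program. It follows that the dimension needed for a nearly optimal design has no computable bound, and that on some graphs limited information costs no speed only if the links use noncommuting weights.

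## I. Introduction

Agents can agree on a vector even though none of them is ever sent a neighbor's whole state. In the model of Zhu, Lin, Liu and Morse [1], agent $i$ receives from its neighbor $j$ only the signal $C_{ji}x_j$, where $C_{ji}$ is a fixed matrix which may have a nonzero kernel. They call the weighted neighbor graph *well-configured* if the local agreements $C_{ji}x_i=C_{ji}x_j$ force all states to be equal. They construct such matrices from ear decompositions and give convergent algorithms, leaving convergence rates to future work.

With full information, the fastest symmetric edge weights solve a semidefinite program [2], while choosing a limited number of new links optimally is NP-hard [3]. Low-rank matrix weights have been proposed as a way to save communication [4], [5], and rate guarantees are known for compression which changes with time [6]. Hansen [7] bounds the spectrum of a matrix-weighted graph by that of the graph weighted with the traces. To our knowledge, it has not been asked whether one can determine how much speed a network must lose when its matrices are fixed and their ranks are limited.

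We study this question in the symmetric setting of [1]. There are $m>1$ agents with states $x_i\in\mathbb R^n$. The neighbor graph $\mathbb N$ is symmetric and connected, and we treat it as a simple undirected graph with neighbor sets $\mathcal N_i$. Each edge has one matrix $C_{ij}=C_{ji}$, and the agents run

$$x_i(t+1)=x_i(t)-\sum_{j\in\mathcal N_i}C_{ij}'\big(C_{ij}x_i(t)-C_{ij}x_j(t)\big).\tag{1}$$

The matrices are not normalized, so they absorb all stepsizes and positive gains. Thus (1) includes the gradient iteration of [1] with a constant stepsize, as well as its Metropolis iteration on a fixed graph.

We show that if every signal may have at most $pn$ entries, for a fixed rational $p\in(0,1)$, then the best convergence factor of (1) over all $n$ is uncomputable. The source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [8], [9], in the form for graph coloring proved by Culf and Mastel [10]; see also [11]. Our contribution is to encode their problem in an unweighted graph of bounded degree, with free gains and the same rank limit on every edge.

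## II. Limited Designs

A *design* $C$ consists of a dimension $n$ and a choice of the matrices $C_{ij}$. The iteration depends only on the weights $W_{ij}=C_{ij}'C_{ij}$, which are arbitrary positive semidefinite matrices. By a *weighting* of any graph we mean an assignment of positive semidefinite $n\times n$ matrices to its edges. A design or weighting is *$p$-limited* if every weight has rank at most $pn$. In that case each $C_{ij}$ can be taken to have at most $pn$ rows.

Write (1) as $x(t+1)=Mx(t)$, where $M=I-L$ and $(Lx)_i=\sum_jW_{ij}(x_i-x_j)$. The matrix $M$ is symmetric and fixes every consensus vector. The *convergence factor* $\rho(C)$ is the norm of $M$ on the orthogonal complement of the consensus vectors. The agents reach their average from all initial states exactly when $\rho(C)<1$, and the worst-case relative error at time $t$ is then $\rho(C)^t$. Define

$$\rho_p(\mathbb N)=\inf\{\rho(C): C\text{ is a $p$-limited design on }\mathbb N\text{, in any dimension}\}.$$

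Taking a direct sum of copies of a design preserves both $\rho(C)$ and the property of being $p$-limited. We may therefore assume that $n$ is divisible by any given integer.

Let $\tau(A)=\operatorname{tr}(A)/n$. We write $\|\cdot\|$ for the Euclidean and operator norms, and put

$$\|A\|_1=\tau\big((A'A)^{1/2}\big),\qquad \|A\|_2=\tau(A'A)^{1/2}.$$

We use the standard bounds $|\tau(A)|\le\|A\|_1\le\|A\|_2$, $\|A\|_2^2\le\|A\|\|A\|_1$, $\|AB\|_1\le\|A\|\|B\|_1$ and $\|AB\|_1\le\|A\|_2\|B\|_2$.

For $f\in\mathbb R^m$, average $(f\otimes u)'M(f\otimes u)$ as $u$ runs over an orthonormal basis of $\mathbb R^n$. The result is the quadratic form of the scalar iteration with weights $\tau(W_{ij})$, which is therefore at least as fast as $C$. This is the argument of [7, Proposition 2.2]. Hence $\rho_1(\mathbb N)$ is the value of the semidefinite program of [2] with nonnegative weights.

Clearly $\rho_p(\mathbb N)\ge\rho_1(\mathbb N)$. We ask whether one can recognize the graphs for which equality holds, and whether one can at least estimate the difference.

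## III. Network Design

Both questions have a negative answer.

**Theorem 1.** *Let $p\in(0,1)$ be rational. There are constants $\Delta$, $\rho_*\in(0,1)$ and $\varepsilon>0$, depending only on $p$, and an algorithm which maps each Turing machine to a connected graph $\mathbb N$ of maximum degree at most $\Delta$, with the following properties.*

1. *$\rho_1(\mathbb N)=\rho_*$, and $\mathbb N$ has a well-configured $p$-limited design.*
2. *If the machine halts, some $p$-limited design has $\rho(C)=\rho_*$.*
3. *If the machine does not halt, every $p$-limited design, in every dimension, has $\rho(C)\ge\rho_*+\varepsilon$.*

The proof rests on four lemmas. The first turns optimal speed into a conservation law for the weights. The second uses this law to simulate matrix-valued flows. The third uses flows to impose linear inequalities on projections, and the fourth expresses coloring by such inequalities. Every step tolerates small errors, uniformly in the dimension and the size of the network.

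Throughout, $p=a/k$ with integers $0<a<k$, and $q=1-p$. All projections are orthogonal.

### A. Three-layer Graphs

Let $d=10^5$. Call a simple $d$-regular graph an *expander* if its adjacency matrix has norm at most $d/100$ on vectors with zero sum. By Friedman's theorem [12], for every sufficiently large number of vertices there is a $d$-regular graph for which this norm is at most $2\sqrt{d-1}+1<d/100$. Two graphs on the same number of vertices can be placed edge-disjointly if that number exceeds twice the product of their maximum degrees [13]. So there is an $m_0$, depending only on $k$, such that every set of at least $m_0$ vertices carries $k$ edge-disjoint expanders. They can be found by exhaustive search.

Fix an integer $s\ge2$ and put

$$r=s+1,\qquad \beta=\frac{s}{r+s}\in\Big[\frac25,\frac12\Big),\qquad \rho_*=\sqrt{3\beta/4}.$$

Let $\mathbb H$ be a bipartite graph with at least $k$ edges whose parts $Y,Z$ satisfy $s|Y|=r|Z|$ and $|Z|\ge m_0$. The *imbalances* of a weighting $\Phi$ of $\mathbb H$ are

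$$R_i=\sum_{e\ni i}\Phi_e-sI\quad(i\in Y),\qquad R_i=\sum_{e\ni i}\Phi_e-rI\quad(i\in Z).$$

Its *total imbalance* is $\sum_i\|R_i\|_1$. It is a *plan* if all $R_i$ vanish.

Let $X=Y\times\{1,2,3\}$, and choose $k$ edge-disjoint expanders on each of $X$, $Y$ and $Z$. The graph $\mathbb N(\mathbb H)$ has vertex set $X\cup Y\cup Z$. Its edges are those of $\mathbb H$ and, for $l=1,\dots,k$, the following edges of *type $l$*:

- the edges of the $l$th expanders on $X$ and on $Z$;
- an edge between $y\in Y$ and $(\tilde y,c)\in X$ whenever $y$ and $\tilde y$ are adjacent in the $l$th expander on $Y$.

No edge joins $X$ to $Z$.

**Lemma 1.** *The graph $\mathbb N(\mathbb H)$ is connected and has a well-configured $p$-limited design. Moreover:*

*(a) Every design has $\rho(C)\ge\rho_*$, and the weighting $\Phi_e=(r+s)W_e$ of $\mathbb H$ satisfies*

$$\sum_{i\in Y\cup Z}\|R_i\|_2^2\le(r+s)^2|Z|\,\big(\rho(C)^2-\rho_*^2\big).$$

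*(b) If $\mathbb H$ has a plan, then some design has $\rho(C)=\rho_*$. This design is $p$-limited if the plan is.*

Part (a) is a stability version of the argument for the spectral bound on nonadjacent vertex sets [14].

**Proof of Lemma 1:** For $n$ divisible by $k$, let $\Pi_1,\dots,\Pi_k$ be coordinate projections of rank $n/k$ with sum $I$. The edges of each type form two connected components, $X\cup Y$ and $Z$. For each $l$, put $\Pi_l$ on all edges of type $l$ and on one edge of $\mathbb H$, using distinct edges of $\mathbb H$. Give the other edges weight zero. Local agreement then forces every $\Pi_lx_i$ to be independent of $i$, which proves the first assertion.

(a) Let $\xi=\mathbf 1_Z-\frac{|Z|}{m}\mathbf 1$ and $\zeta=\mathbf 1_X-\frac{|X|}{m}\mathbf 1$. From $\beta=|Z|/(|Y|+|Z|)$ and $|X|=3|Y|$ we obtain

$$\zeta'\xi=-\beta\|\zeta\|^2,\qquad \beta^2\|\zeta\|^2=\rho_*^2\|\xi\|^2,\qquad \xi+\beta\zeta=(1-\beta)\mathbf 1_Z-\beta\mathbf 1_Y.$$

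Let $u\in\mathbb R^n$ be a unit vector. Since no edge joins $X$ to $Z$, we have $(\zeta\otimes u)'L(\xi\otimes u)=0$. Therefore

$$\|M(\xi\otimes u)+\beta\,\zeta\otimes u\|^2=\|M(\xi\otimes u)\|^2-\beta^2\|\zeta\|^2\le\big(\rho(C)^2-\rho_*^2\big)\|\xi\|^2.$$

In particular, $\rho(C)\ge\rho_*$. The vector on the left equals $(\xi+\beta\zeta)\otimes u-L(\mathbf 1_Z\otimes u)$. Its $i$th block is $R_iu/(r+s)$ for $i\in Y$, and $-R_iu/(r+s)$ for $i\in Z$. Averaging over an orthonormal basis and using $\|\xi\|^2\le|Z|$ proves (a).

(b) Assume that $k$ divides $n$, and put $W_e=\Phi_e/(r+s)$ on $\mathbb H$. Give an edge of type $l$ the weight $\frac{3}{4d}\Pi_l$ if it lies inside $X$, and $\frac1{4d}\Pi_l$ otherwise. The states which are constant on each of $X,Y,Z$ form an invariant subspace, on which $M$ acts as

$$\begin{bmatrix}3/4&1/4&0\\3/4&1/4-\beta&\beta\\0&1-\beta&\beta\end{bmatrix}\otimes I.$$

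The $3\times3$ matrix has row sums $1$, trace $1$ and determinant $-3\beta/4$. Its eigenvalues are thus $1$ and $\pm\rho_*$.

It remains to bound $M$ on the states which sum to zero on each layer. Let $\theta=\beta-1/4$, and let $\hat W$ be the $Y\times Z$ block matrix of the weights on $\mathbb H$. Then $M=M_0+M_1$, where

$$M_0=\begin{bmatrix}0&0&0\\0&-\theta I&\hat W\\0&\hat W'&\theta I\end{bmatrix}$$

and $M_1$ is the weighted adjacency matrix of the edges outside $\mathbb H$. By the Cauchy–Schwarz inequality and the plan equations,

$$\Big|\sum_{ij}y_i'W_{ij}z_j\Big|^2\le\Big(\sum_{ij}y_i'W_{ij}y_i\Big)\Big(\sum_{ij}z_j'W_{ij}z_j\Big)=\beta(1-\beta)\|y\|^2\|z\|^2.$$

Since $M_0^2$ is block diagonal, it follows that

$$\|M_0\|^2\le\theta^2+\beta(1-\beta)=\frac\beta2+\frac1{16}\le\rho_*^2-\frac3{80}.$$

As $\rho_*<1$, this gives $\|M_0\|\le\rho_*-3/160$. The matrix $M_1$ splits along the ranges of the $\Pi_l$. On the states under consideration, its norm is at most $(3/4+1/4+\sqrt3/4)/100<3/160$. Hence $\rho(C)=\rho_*$. ∎

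**Example 1.** Let $s=2$ and $\mathbb H=K_{3b,2b}$, where $b$ is a large multiple of $k$. The weights $\Phi_{ij}=(k/b)\Pi_{i+j}$, with indices modulo $k$, form a plan in dimension $n=k$. On $\mathbb N(\mathbb H)$, agents with states in $\mathbb R^k$ can therefore send one scalar to each neighbor and still attain the optimal full-information factor. □

### B. Flow Networks

A *flow network* $\mathbb F$ is a directed multigraph without self-arcs whose nodes have integer supplies $b_v$ summing to zero. It is *$B$-bounded*, for a positive integer $B$, if every node has $|b_v|\le B$ and meets at most $B$ arcs. The imbalance of a weighting $\Phi$ at $v$ is

$$R_v=\sum_{e\text{ leaving }v}\Phi_e-\sum_{e\text{ entering }v}\Phi_e-b_vI.$$

The total imbalance is again $\sum_v\|R_v\|_1$, and a *flow* is a weighting for which it is zero.

**Lemma 2.** *Let $\mathbb F$ be $B$-bounded with $N$ nodes, and let $s=20kB^2$ and $r=s+1$. One can compute a bipartite graph $\mathbb H$ of maximum degree at most $2s$, with $|Y|=rN$, $|Z|=sN$ and at least $k$ edges, such that:*

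*(a) A $p$-limited weighting of $\mathbb H$ gives a $p$-limited weighting of $\mathbb F$, in the same dimension, with no larger total imbalance.*

*(b) A flow with all $\|\Phi_e\|\le B$ gives a plan on $\mathbb H$, possibly in a higher dimension. The plan is $p$-limited if the flow is.*

**Proof of Lemma 2:** Replace each node $v$ by a *cluster*, namely a complete bipartite graph on ordered sets $Y_v,Z_v$ with

$$|Y_v|=r-b_v,\qquad |Z_v|=s-b_v.$$

Then $s|Y_v|-r|Z_v|=b_v$. Call the first $B$ vertices of $Y_v$ and the last $B$ vertices of $Z_v$ *ports*. Represent each arc $(u,v)$ by an edge between a port of $Y_u$ and a port of $Z_v$, using each port at most once. The resulting graph has the stated size and degree.

(a) Keep the weights of the edges which represent arcs. Edges inside a cluster cancel in the difference $\sum_{i\in Y_v}R_i-\sum_{i\in Z_v}R_i$, so this difference equals $R_v$. The triangle inequality proves (a).

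(b) Fix a cluster. We first choose scalar weights on it. They are to sum to $r$ at each vertex of $Z_v$, to $s-b_v$ at the first vertex of $Y_v$, and to $s$ at every other vertex of $Y_v$. The two sides have equal totals.

Since $|Y_v|=|Z_v|+1$, the orderings define a spanning path $y_1z_1y_2z_2\cdots$. Put $s/4$ on each of its edges. The amount still required at each vertex lies in $[s/4,2s]$. Lay out these amounts for $Y_v$, in order, as consecutive intervals starting at zero, and do the same for $Z_v$. Add to each edge the length of the overlap of its two intervals. All the sums are now correct.

An interval overlaps at most ten intervals of the other side. Thus each vertex meets at most twelve edges of nonzero weight, which we call *used*. No used edge joins two ports. For path edges this follows from $s>3B$. For the others, the port intervals of the two sides lie within $2sB$ of opposite ends of a segment of length at least $(s-B)s/4>4sB$.

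Multiply these scalar weights by $I$, and put the given flow on the edges which represent arcs. The operator norms of the imbalances in the cluster add up to at most $B+B^2$. By conservation of flow, the imbalances on $Y_v$ and on $Z_v$ have equal sums. Proceed along the path, changing each edge so as to cancel the imbalance at its first end. The last vertex is then balanced too. Each change is an alternating partial sum of the original imbalances, so it is symmetric and has norm at most $B+B^2\le s/4$. The weights therefore remain positive semidefinite. Doing this in all clusters gives a plan.

To reduce the ranks, let $\Gamma$ be the product of the groups of cyclic shifts of the non-ports in each $Y_v$ and each $Z_v$. It acts by automorphisms of $\mathbb H$. The direct sum of the images of the plan under all elements of $\Gamma$ is again a plan. Edges representing arcs are fixed by $\Gamma$, so they keep their ratio of rank to dimension. A cluster edge between two ports has weight zero. Any other cluster edge has an end which is moved by a cyclic factor of order at least $s-2B$. In each coset of that factor, at most twelve elements take the edge to a used edge. Its ratio of rank to dimension is thus at most $12/(s-2B)\le1/k\le p$. ∎

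### C. Inequalities Among Projections

Consider a system of $J$ inequalities with integer coefficients,

$$g_jI+\sum_\mu g_{j\mu}Q_\mu\succeq0,\qquad j=1,\dots,J,\tag{2}$$

in which every variable $Q_\mu$ occurs. It is *$B_0$-bounded* if $|g_j|+\sum_\mu|g_{j\mu}|\le B_0$ for all $j$, and $\sum_j|g_{j\mu}|\le B_0$ for all $\mu$. An *assignment* takes the $Q_\mu$ to be projections of a common size with $\tau(Q_\mu)=q$.

The *violation* of an inequality is the $\|\cdot\|_1$ norm of the negative part of its left side. It is at most the $\|\cdot\|_1$ distance from the left side to any positive semidefinite matrix. To see this, multiply their difference by the negative spectral projection of the left side and take the trace.

**Lemma 3.** *There is a $B$, depending only on $B_0$ and $k$, with the following property. From a $B_0$-bounded system (2) one can compute a $B$-bounded flow network $\mathbb F$, with between $J$ and $BJ$ nodes, such that:*

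*(a) If a $p$-limited weighting of $\mathbb F$ has total imbalance at most $\eta J$, then some assignment has average violation $O(\eta+\sqrt\eta)$. The implied constant depends only on $B_0$ and $k$.*

*(b) If an assignment solves (2), then $\mathbb F$ has a $p$-limited flow. If the scalars $Q_\mu=q$ solve (2), then $\mathbb F$ has a scalar flow. In both cases all weights have norm at most $B$.*

**Proof of Lemma 3:** Assume that $k$ divides $n$. A *wide arc* is a bundle of $k$ parallel arcs, and its weight is the sum of theirs. By the spectral theorem, any positive semidefinite matrix can be split over a wide arc into parts of rank at most $n/k$ and no larger norm.

For inequality $j$, create nodes $j^+$ and $j^-$ with supplies

$$b_{j^+}=g_j-(k-a)\sum_{\mu:\,g_{j\mu}<0}|g_{j\mu}|,\qquad b_{j^-}=-g_j-(k-a)\sum_{\mu:\,g_{j\mu}>0}g_{j\mu},$$

and a wide arc from $j^+$ to $j^-$.

Regard $Q_\mu$ as having $|g_{j\mu}|$ occurrences in inequality $j$, each with the sign of $g_{j\mu}$. Let $D_\mu$ be its total number of occurrences. For this variable create:

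- a sink with supply $-aD_\mu$;
- $k$ merge nodes with supply $0$, each with a single ordinary arc to the sink;
- a source $(o,i)$ with supply $1$ for each occurrence $o$ and each $i=1,\dots,k$.

Two wide arcs leave $(o,i)$. One goes to the $i$th merge node. The other goes to $j^+$ or $j^-$, where $j$ is the inequality containing $o$. It goes to $j^+$ if $o$ is positive and $i=1$, or if $o$ is negative and $i\ge2$, and to $j^-$ otherwise. The supplies sum to zero, and the bounds on the network hold for a suitable $B$.

Write $U_{oi}$ and $V_{oi}$ for the weights of these two wide arcs, in that order, and $\Phi_i$ for the weight leaving the $i$th merge node. Conservation at the nodes of variable $\mu$ reads

$$U_{oi}+V_{oi}=I,\qquad \Phi_i=\sum_oU_{oi},\qquad \sum_i\Phi_i=aD_\mu I.\tag{3}$$

(b) Split $\mathbb R^n$ into $k$ orthogonal subspaces of equal dimension, the first $a$ of which span the kernel of $Q_\mu$. Let $P_i$ project onto the sum of $a$ cyclically consecutive subspaces, starting with the $i$th. Then $P_1=I-Q_\mu$ and $\sum_iP_i=aI$. Set

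$$U_{oi}=P_i,\qquad V_{oi}=I-P_i,\qquad \Phi_i=D_\mu P_i.$$

Now (3) holds, each $\Phi_i$ has rank $pn$, and

$$V_{o1}=Q_\mu,\qquad\sum_{i\ge2}V_{oi}=(k-a)I-Q_\mu.\tag{4}$$

By (4), both $j^+$ and $j^-$ are balanced when the wide arc between them carries the left side of (2). This gives the flow, and its weights have norm at most $B_0$. In the scalar case use the same formulas with $P_i=p$.

(a) Let $\eta_\mu$ be the total imbalance at the nodes of variable $\mu$, so that (3) holds up to $\eta_\mu$ in $\|\cdot\|_1$. The rank limit provides a projection $P_i$ of rank exactly $pn$ with $P_i\Phi_i=\Phi_i$. From (3) and $kp=a$,

$$\sum_o\tau\big((I-P_i)U_{oi}\big)=O(\eta_\mu),$$

$$\sum_{o,i}\tau(P_iV_{oi})=kpD_\mu-\sum_i\tau(\Phi_i)+O(\eta_\mu)=O(\eta_\mu).$$

All terms on the left are nonnegative. Also $\tau(U_{oi})$ and $\tau(V_{oi})$ are at most $1+\eta_\mu$. For a projection $P$ and a matrix $V\succeq0$,

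$$\|PV\|_1\le\|PV^{1/2}\|_2\|V^{1/2}\|_2=\sqrt{\tau(PV)\tau(V)}.$$

Hence each term on the right of the identity

$$V_{oi}-(I-P_i)=P_iV_{oi}-(I-P_i)U_{oi}+(I-P_i)(U_{oi}+V_{oi}-I)$$

has $\|\cdot\|_1$ norm $O(\eta_\mu+\sqrt{\eta_\mu})$. Up to errors of the same order, (3) now gives $U_{oi}=P_i$, and then $\sum_iP_i=aI$. So (4) holds up to such errors with $Q_\mu=I-P_1$.

The left side of inequality $j$ therefore differs from the positive semidefinite weight leaving $j^+$ by at most

$$\|R_{j^+}\|_1+\sum_{\mu:\,g_{j\mu}\ne0}O(\eta_\mu+\sqrt{\eta_\mu}).$$

There are at most $B_0J$ variables, each in at most $B_0$ inequalities. Averaging over $j$ and applying the Cauchy–Schwarz inequality proves (a). ∎

### D. Colorings by Projections

A *coloring* of a finite multigraph $\mathbb G$ with edge set $\mathcal E$ gives each vertex $v$ three projections $E_v^1,E_v^2,E_v^3$ with sum $I$, all of one size. Its *defect* is

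$$\frac1{|\mathcal E|}\sum_{uv\in\mathcal E}\sum_{c=1}^3\tau(E_u^cE_v^c).$$

Let $\operatorname{def}(\mathbb G)$ be the infimum of the defect over all colorings of all sizes.

**Proposition 1** (Culf and Mastel [10, Theorem 4.14 and Section 8.1]). *There are a constant $\delta>0$ and an algorithm which maps each Turing machine to a multigraph $\mathbb G$ such that $\operatorname{def}(\mathbb G)=0$ if the machine halts, and $\operatorname{def}(\mathbb G)\ge\delta$ otherwise.*

This is their hardness theorem for 3-coloring in the assignment model. We have written out their succinct instance and replaced its edge probabilities by multiplicities, both of which are computable steps. Real matrices suffice, because identifying $\mathbb C^n$ with $\mathbb R^{2n}$ preserves the defect. By repeating every edge we may assume that $|\mathcal E|\ge m_0$.

**Lemma 4.** *There are constants $B_0$ and $\eta_0>0$, depending only on $p$, and an algorithm which maps each Turing machine to a $B_0$-bounded system (2) with $J\ge m_0$, such that:*

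*(a) The scalars $Q_\mu=q$ solve the system.*

*(b) If the machine halts, some assignment solves the system.*

*(c) Otherwise, every assignment has average violation at least $\eta_0$.*

The proof uses the expander replacement of Papadimitriou and Yannakakis [15] and a standard rounding of approximate projections; compare [16].

**Proof of Lemma 4:** Take $\mathbb G$ from Proposition 1. The half-edges at a vertex form its *cloud*. Place an expander on each cloud with at least $m_0$ members, and a complete graph on each smaller cloud. These graphs have bounded degree, and those with more than one vertex have Laplacian spectral gap at least $1$. A *site* is a half-edge or an edge of $\mathbb G$.

Fix a multiple $K$ of $3k$ with $K\ge4/\delta$. Partition $\Omega=\{1,\dots,K\}$ into equal parts $\Omega_1,\Omega_2,\Omega_3$. Let $S$ range over the subsets of $\Omega$ of size $qK$. Their indicator vectors span $\mathbb R^\Omega$, so there are rationals $\alpha_{\omega S}$ with $\mathbf 1_{\{\omega\}}=\sum_S\alpha_{\omega S}\mathbf 1_S$. For each site $h$ introduce variables $Q_{hS}$, and abbreviate

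$$A_{h\omega}=\sum_S\alpha_{\omega S}Q_{hS},\qquad A_h^c=\sum_{\omega\in\Omega_c}A_{h\omega}.$$

Since $qK\sum_S\alpha_{\omega S}=1$, every assignment has $\tau(A_{h\omega})=1/K$. For every site $h$, impose

$$A_{h\omega}\succeq0,\qquad\sum_{\omega\in\Omega}A_{h\omega}=I,\qquad\sum_{\omega\in S}A_{h\omega}=Q_{hS}.\tag{5}$$

For adjacent members $h,\tilde h$ of a cloud and each color $c$, impose

$$A_h^c=A_{\tilde h}^c.\tag{6}$$

For each edge $e$ with halves $h,\tilde h$ and each color $c$, impose

$$A_h^c+A_{\tilde h}^c\preceq(1+1/K)I+A_{e1}.\tag{7}$$

Clear denominators and write each equation as two inequalities. The result is $B_0$-bounded for a constant $B_0$, and $|\mathcal E|\le J=O(|\mathcal E|)$.

(a) The scalars $q$ give $A_{h\omega}=1/K$ and $A_h^c=1/3$, which satisfy (5)–(7).

(b) Since $\operatorname{def}(\mathbb G)=0$, some coloring has $\sum_c\tau(E_u^cE_v^c)\le K^{-3}$ on every edge. Take the direct sum of its three cyclic relabelings, and then $K$ copies of that. Now every $E_v^c$ has rank $n/3$, and $K$ divides $n$.

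For projections $E$ and $F$, the nonzero eigenvalues of $E+F$ are those of

$$\begin{bmatrix}E&EF\\FE&F\end{bmatrix}\preceq I+\begin{bmatrix}0&EF\\FE&0\end{bmatrix}.$$

The squared singular values of $EF$ sum to $\operatorname{tr}(EF)$. So at most $K^2\operatorname{tr}(EF)$ eigenvalues of $E+F$ exceed $1+1/K$. For an edge $e=uv$, the corresponding eigenvectors of the three matrices $E_u^c+E_v^c$ therefore lie in the range of one projection $\Lambda_e$ of rank $n/K$. All the eigenvalues are at most $2$, whence

$$E_u^c+E_v^c\preceq(1+1/K)I+\Lambda_e.$$

At each site we now choose $K$ projections of rank $n/K$, indexed by $\Omega$, with sum $I$. At an edge $e$, the first is $\Lambda_e$. At a half-edge of $v$, those indexed by $\Omega_c$ sum to $E_v^c$. Let $Q_{hS}$ be the sum of those indexed by $S$. Then $A_{h\omega}$ is the $\omega$th projection, and (5)–(7) hold.

(c) Suppose that no $\eta_0$ exists. Then there is a sequence of nonhalting machines and assignments whose average violations tend to zero. For families of matrices indexed by sites, edges or cloud edges, write $A\approx\tilde A$ if

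$$\frac1{|\mathcal E|}\sum\|A-\tilde A\|_1\to0$$

along this sequence. All matrices below have uniformly bounded operator norms. Hence $\approx$ respects sums and products, and it is unchanged if $\|\cdot\|_1$ is replaced by $\|\cdot\|_2^2$.

By (5), the positive part $A_{h\omega}^+$ satisfies $A_{h\omega}^+\approx A_{h\omega}$. Given $\omega\ne\nu$, choose $S$ containing $\omega$ but not $\nu$. Then

$$0\le\tau(A_{h\omega}^+A_{h\nu}^+)\le\tau\Big(\sum_{\sigma\in S}A_{h\sigma}^+\sum_{\sigma\notin S}A_{h\sigma}^+\Big),$$

and the product on the right is $\approx Q_{hS}(I-Q_{hS})=0$. Positive semidefinite matrices satisfy $\|UV\|_2^2\le\|U\|\|V\|\tau(UV)$, so $A_{h\omega}A_{h\nu}\approx0$. Thus $A_h^cA_h^{\tilde c}\approx0$ for $c\ne\tilde c$. Together with $\sum_cA_h^c\approx I$, this gives $(A_h^c)^2\approx A_h^c$.

Put $O_h=A_h^1+2A_h^2+3A_h^3$, where the superscripts are colors. Every fixed polynomial $\varphi$ satisfies $\varphi(O_h)\approx\sum_c\varphi(c)A_h^c$. For $\varphi(z)=(z-1)(z-2)(z-3)$ we have $|\varphi(z)|\ge\frac14\operatorname{dist}(z,\{1,2,3\})$. So rounding the eigenvalues of $O_h$ to $\{1,2,3\}$ gives a matrix $\hat O_h\approx O_h$. Applying the three Lagrange interpolation polynomials shows that the spectral projections $E_h^c$ of $\hat O_h$ satisfy $E_h^c\approx A_h^c$.

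Multiply (7) by $E_h^c$, take $\tau$, and sum over colors and edges. Since $\sum_cE_h^c=I$ and $\tau(A_{e1})=1/K$,

$$\frac1{|\mathcal E|}\sum_{e=\{h,\tilde h\}}\sum_c\tau(E_h^cE_{\tilde h}^c)\le\frac2K+o(1).\tag{8}$$

Finally, regard each triple $E_h=(E_h^1,E_h^2,E_h^3)$ as a vector, with the Euclidean norm induced by $\|\cdot\|_2$. Let $\bar E_v$ be the mean of these vectors over the cloud of $v$. In that cloud, the spectral gap gives

$$\sum_h\|E_h-\bar E_v\|_2^2\le\sum_{h\sim\tilde h}\|E_h-E_{\tilde h}\|_2^2.$$

By (6), the right sides add up to $o(|\mathcal E|)$ over all clouds. Give $v$ a triple $E_v$ from its cloud which is nearest to $\bar E_v$. Then $\|E_h-E_v\|_2\le2\|E_h-\bar E_v\|_2$, so $E_h^c\approx E_v^c$. By (8), the $E_v$ form a coloring of defect at most $\delta/2+o(1)$. This contradicts Proposition 1. ∎

It remains to compose the four constructions.

**Proof of Theorem 1:** Given a machine, apply Lemmas 4, 3 and 2 in turn to obtain a system (2), a flow network $\mathbb F$ and a bipartite graph $\mathbb H$. We have $|Z|\ge J\ge m_0$, so we may set $\mathbb N=\mathbb N(\mathbb H)$. The constants $B_0$, $B$, $s$ and $\rho_*$ depend only on $p$. The maximum degree is at most $\Delta=2s+3kd$.

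By Lemmas 4(a), 3(b) and 2(b), the graph $\mathbb H$ has a plan. Lemma 1 now gives property 1. If the machine halts, Lemmas 4(b), 3(b) and 2(b) give a $p$-limited plan, and Lemma 1(b) gives property 2.

Suppose that the machine does not halt. Let $C$ be a $p$-limited design, and put $\gamma=\rho(C)^2-\rho_*^2\ge0$. Since $|Y|+|Z|=O(J)$, Lemma 1(a) and the Cauchy–Schwarz inequality give a $p$-limited weighting of $\mathbb H$ with total imbalance $O(\sqrt\gamma\,J)$. Lemmas 2(a), 3(a) and 4(c) then yield

$$\eta_0\le O\big(\gamma^{1/2}+\gamma^{1/4}\big),$$

with a constant depending only on $p$. Hence $\gamma$ is bounded below by a positive constant depending only on $p$, which proves property 3. ∎

## IV. Consequences for Design Algorithms

Fix a rational $p\in(0,1)$, and take $\Delta,\rho_*,\varepsilon$ from Theorem 1. All graphs in this section are connected and have maximum degree at most $\Delta$. Since halting is undecidable, the theorem gives the following at once.

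**Corollary 1.** *No algorithm computes $\rho_p(\mathbb N)$ to within $\varepsilon/3$. It is undecidable whether $\rho_p(\mathbb N)=\rho_1(\mathbb N)$, and also whether some $p$-limited design attains $\rho_1(\mathbb N)$.*

Call $\mathbb N$ *lossless* if some $p$-limited design attains $\rho_1(\mathbb N)$. A designer might restrict the search to moderate dimensions, or to signals consisting of selected coordinates of the state. The next result shows that both restrictions can cost a fixed amount of speed.

**Corollary 2.**

*(a) For every computable function $f$ there is a lossless graph, with $m$ vertices for some $m$, on which every $p$-limited design of dimension at most $f(m)$ has $\rho(C)>\rho_1(\mathbb N)+\varepsilon/2$.*

*(b) There is a lossless graph on which every $p$-limited design with pairwise commuting weights, in any dimension, has $\rho(C)>\rho_1(\mathbb N)+\varepsilon/2$.*

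**Proof of Corollary 2:** Fix a rational $\lambda$ with $\rho_*+\varepsilon/2<\lambda<\rho_*+\varepsilon$. If either statement failed, a machine would halt exactly when its graph had a $p$-limited design of the restricted kind with $\rho(C)\le\lambda$. It suffices to show that this last property is decidable.

In a fixed dimension it is a first-order statement about finitely many real numbers, and so is decidable by Tarski's theorem [17]. This proves (a).

For (b), commuting symmetric matrices have a common orthonormal eigenbasis. A design with commuting weights is thus a direct sum of scalar designs, and its factor is the largest of theirs. Using [17], list the edge sets which support a scalar design with factor at most $\lambda$. The required direct sum exists exactly when some rational probability distribution on this list includes each edge with probability at most $p$. This is a finite linear program with rational data. ∎

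## V. Conclusion

Limited information in the sense of [1] sometimes costs the iteration (1) no speed at all. For every rational $p\in(0,1)$, however, no algorithm can tell the graphs on which this happens in some dimension from those on which a fixed loss is unavoidable in every dimension. The difficulty does not lie in well-configuration, which is easy to achieve on all the graphs constructed here.

Undecidability is known for other problems about subspaces of unbounded dimension, including quantum logic [18] and multilinear representations of matroids [19]. An uncomputability result for the capacity of Gaussian networks appears in [20]. In the present problem the input is only an unweighted graph, and all relations among the subspaces are enforced by a single convergence factor.

The theorem concerns fixed symmetric weights, memoryless updates and an unbounded state dimension. In each fixed dimension the optimum is computable. We have not estimated $\varepsilon$, and we do not know whether the best consensus time, of order $1/(1-\rho_p)$, can be approximated within a large constant factor. The corresponding questions for planar graphs and for directed update rules also remain open.
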